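\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cgeq}{\succcurlyeq}
\newcommand{\cleq}{\preccurlyeq}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\R}{\mathbb{R}}

\title{Limits of the pairwise axiomatization of the Choquet integral for $n$-dimensional product sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timonin's axiomatization of the two-criteria Choquet integral recovers the ranking of the criteria from violations of triple cancellation. We determine, up to a factor of $9/8$, how much of the model its pairwise extension to $n$ criteria delivers. Consider continuous, strictly increasing preferences on $\R^n$ which are invariant under common affine changes of scale and in which all pairs of criteria fully interact. For these preferences the pairwise axioms force the Choquet formula on at least $(2^n+n-2)/3$ of the $n!$ comonotonic cones, and these cones determine a unique capacity. For every $n\ge3$ we give such a preference for which the formula holds on exactly $3\cdot2^{n-3}$ cones. The bounds coincide for $n=3,4,5$. For a related preference there is a finite set of comparisons of which no Choquet integral, with any non-decreasing value functions, reproduces more than a fraction $1/\lceil n/2\rceil+\varepsilon$.
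\end{abstract}

\section{Introduction}

The Choquet integral entered decision theory as a model of uncertainty aversion \citep{S89}. It evaluates an alternative by ranking its coordinates and applying weights that depend on the ranking. Its classical axiomatizations impose the conditions of additive measurement within each set of identically ranked alternatives, called a comonotonic cone \citep{W89,KW03}.

In multiattribute utility theory (MAUT) the criteria take values in different sets, so the ranking is not given. \citet{L18} approaches this difficulty through conditions on an overall utility function. \citet{T15} works with preferences alone, for two criteria. He requires triple cancellation to hold on at least one of two opposite quadrants at every point. The quadrant on which it fails reveals which criterion ranks higher. Trade-off conditions then link the resulting regions.

Section 4.2 of that paper anticipates that the passage to $n$ criteria is mainly technical: the quadrant axiom is imposed on every pair of criteria, and the revealed ranking is required to be acyclic. \citet{T16a} formulates these \emph{pairwise axioms} and states a representation theorem, on which \citet{T16b} builds. We follow that formulation, with two qualifications explained in Section~\ref{s:disc}. One trade-off clause, as printed, is violated by ordinary Choquet integrals, and we use its two-criteria form. A richness assumption is worded in two inequivalent ways, and we use the formal one.

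We show that the pairwise axioms do not imply a Choquet representation for any $n\ge3$. The simplest example is
\begin{equation}\label{e:three}
F(x)=\tfrac17\min\{x_1+2x_2+4x_3,\ \ x_2+2x_3+4x_1,\ \ x_3+2x_1+4x_2\}.
\end{equation}
The reason is that criteria can overtake each other in blocks. The boundary between two regions then equates two \emph{averages} of criteria, which cannot be distinguished from an equality of levels by varying two criteria with the rest held fixed.

Our main result measures what survives. For continuous, strictly increasing, fully interacting preferences with an invariant common scale, the axioms force the Choquet formula on about $2^n/3$ of the $n!$ cones. An example shows that this cannot be raised beyond $\frac38\cdot2^n$. We also show that refitting the value functions does not help, even approximately.

Invariant preferences that are not Choquet integrals are well known. They include maxmin preferences \citep{GS89} and are studied in general by \citet{GMM04}. Our examples nest integrals as in hierarchical Choquet models \citep{B20}, and a function of this kind, $\min\{(x_1+x_2)/2,x_3\}$, is used by \citet{C10} to separate axioms of a different system. We know of no earlier bound on the part of the Choquet model implied by the pairwise axioms.

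Section~2 introduces the model and Section~3 the axioms. The results are stated in Section~4 and interpreted in Section~5. The Appendix contains the proofs.

\section{Choquet integral and comonotonic cones}

Let $N=\{1,\dots,n\}$, $n\ge2$. Write $\one_U$ for the indicator vector of $U\subseteq N$, and put $\one=\one_N$, $e_i=\one_{\{i\}}$. A \emph{ranking} $\pi$ is a linear order on $N$, written as a word with the highest criterion first. Its \emph{top sets} are the sets of letters of its prefixes. We identify subwords with their sets of letters.

\begin{definition}
The \emph{comonotonic cone} of $\pi$ is $C_\pi=\{x\in\R^n:x_{\pi_1}\ge\dots\ge x_{\pi_n}\}$.
\end{definition}
Its elements are the non-negative combinations of the vectors $\one_U$, for top sets $U$ of $\pi$, plus real multiples of $\one$.

\begin{definition}
A \emph{capacity} is a monotone function $\nu:2^N\to[0,1]$ with $\nu(\varnothing)=0$ and $\nu(N)=1$. The \emph{Choquet integral} $C(\nu,\cdot)$ is the function which is linear on every $C_\pi$ and takes the value $\nu(U)$ at $\one_U$.
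\end{definition}

\subsection{The model}

A relation $\cgeq$ has a \emph{Choquet representation} if it is represented by $C(\nu,(f_1(x_1),\dots,f_n(x_n)))$ for some capacity $\nu$ and value functions $f_i$. We take $X=\R^n$ and use two assumptions.

\paragraph{Regularity.} $\cgeq$ has a continuous representation, strictly increasing in each coordinate.

\paragraph{Invariance.} $x\cgeq y\iff\alpha x+\beta\one\cgeq\alpha y+\beta\one$ for all $\alpha>0$ and $\beta\in\R$.

\medskip
Invariance is cardinal full comparability in the sense of \citet{R80}. It grants in advance the commensurateness which a Choquet representation is meant to establish. Under both assumptions, define $F(x)$ by $x\sim F(x)\one$. Then $F$ represents $\cgeq$ and $F(\alpha x+\beta\one)=\alpha F(x)+\beta$. By monotonicity, $F$ is Lipschitz.

\begin{definition}
A comonotonic cone is a \emph{Choquet cone} of $\cgeq$ if $F$ is linear on it. Equivalently, $F=C(\nu,\cdot)$ on it, where $\nu(U)=F(\one_U)$.
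\end{definition}

\section{Axioms}

An \emph{$ij$-slice} is a plane obtained by fixing all coordinates except $i$ and $j$.

\begin{definition}
\emph{Triple cancellation} holds on a rectangle in a slice if, for its points, $ap\cleq bq$, $ar\cgeq bs$ and $cp\cgeq dq$ imply $cr\cgeq ds$. It \emph{fails at} $z$ if it fails on every open rectangle of the slice containing $z$.
\end{definition}

\begin{definition}
Let $\SE^z_{ij}$ be the quadrant $\{x_i\ge z_i,\ x_j\le z_j\}$ of the $ij$-slice through $z$. Write $i\,R^z j$ if triple cancellation holds on it, $i\,S^z j$ if not $j\,R^z i$, and $i\,E^z j$ if both $i\,R^z j$ and $j\,R^z i$. A \emph{region} is a set of the form $\{x:S^x\subseteq S^z\}$.
\end{definition}

We keep the numbering of \citet{T16a}. Weak order, weak separability, bi-independence, essentiality and restricted solvability (\textbf{A1}, \textbf{A2}, \textbf{A6}--\textbf{A8}) follow from regularity. The other axioms are as follows.

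\begin{description}
\item[A3.] For all $z$ and $i\ne j$, $i\,R^z j$ or $j\,R^z i$.
\item[A3-ACYCL.] Every $S^z$ is acyclic.
\item[A4.] If $a_ix_{-i}\cleq b_iy_{-i}$, $a_iw_{-i}\cgeq b_iz_{-i}$ and $c_ix_{-i}\cgeq d_iy_{-i}$, then $c_iw_{-i}\cgeq d_iz_{-i}$, in each of the following cases:
\begin{itemize}
\item[a)] all eight points lie in one region;
\item[b)] the four points with $a_i,b_i$ lie in a region, so do the other four, and $x_{-i},y_{-i},w_{-i},z_{-i}$ differ in a single criterion;
\item[c)] the four points with $x_{-i},y_{-i}$ lie in a region, and so do the other four.
\end{itemize}
\item[A5.] If $a_ix_{-i}\cleq b_iy_{-i}$, $c_ix_{-i}\cgeq d_iy_{-i}$, $p_jw_{-j}\cgeq q_jz_{-j}$ and
\[
a_iy^0_{-i}\sim p_jx^0_{-j},\quad b_iy^0_{-i}\sim q_jx^0_{-j},\quad c_iy^1_{-i}\sim r_jx^1_{-j},\quad d_iy^1_{-i}\sim s_jx^1_{-j},
\]
then $r_jw_{-j}\cgeq s_jz_{-j}$, provided each of four quadruples lies in a region: the points with $x,y$, those with $y^0,y^1$, those with $x^0,x^1$, and those with $w,z$.
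\item[A9.] Bounded standard sequences within a region are finite.
\end{description}

\paragraph{Structural assumptions.} Distinct levels of a criterion are not equivalent, and the order is dense. Between two points of an $i$-line at which $i$ and $j$ are ranked oppositely there is a point $z$ with $i\,E^z j$. There are at least two points $z$ at which $i\,E^z j$ for all $i\ne j$.

\medskip
For the lower bound we use one more property.

\paragraph{Full interaction.} Whenever $i\,E^z j$, triple cancellation fails at $z$ in the $ij$-slice.

\medskip
This says that every two criteria interact all along their frontier. A Choquet integral with a generic capacity has this property, because the rate of substitution between $i$ and $j$ jumps wherever $x_i=x_j$.

\subsection{Discussion of axioms}\label{s:disc}

\citet{T16a} prints \textbf{A4}(b) without the restriction to a single criterion. The restriction is automatic for $n=2$. Without it the clause is not necessary for a Choquet representation when $n=3$; see Section~\ref{s:nec}.

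The last structural assumption is his ``geometry of $X$''. He paraphrases it by saying that all acyclic orderings of the interacting pairs occur, and regards it as a simplification to be removed. The two wordings are not equivalent: our examples satisfy the first but not the second. Under the hypotheses of Theorem~\ref{t:lower} the second does give a Choquet integral, by part~1 of that theorem. It is therefore a substantive hypothesis, and Theorem~\ref{t:upper} shows that it cannot be dropped.

\section{Representation theorem and its limits}

Call a ranking \emph{revealed} if it equals $S^z$ for some $z$.

\begin{theorem}\label{t:lower}
Let $\cgeq$ be regular, invariant and fully interacting, and let it satisfy \textbf{A3}, \textbf{A3-ACYCL} and \textbf{A4}(a). Then:
\begin{enumerate}
\item The cone of every revealed ranking is a Choquet cone.
\item Every $\one_U$ belongs to a Choquet cone. Hence exactly one capacity represents $\cgeq$ on the union of the Choquet cones.
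\item There are at least $(2^n+n-2)/3$ Choquet cones.
\item If $\cgeq$ is also invariant in the coordinates $h_i(x_i)$, where the $h_i$ are increasing bijections of $\R$, then $h_1=\dots=h_n$ and this function is affine.
\end{enumerate}
\end{theorem}

By part~4 the Choquet cones do not depend on the choice of invariant scale.

\subsection{The bound is nearly attained}

Fix $3\le m\le n$ and $\lambda>1$. With indices modulo $m$ in the first formula, define
\begin{gather*}
\ell_s(x)=\frac{x_s+\lambda x_{s+1}+\dots+\lambda^{m-1}x_{s+m-1}}{1+\lambda+\dots+\lambda^{m-1}},\qquad G_m=\min_{1\le s\le m}\ell_s,\\
G_k=\frac{\lambda\min(G_{k-1},x_k)+\max(G_{k-1},x_k)}{\lambda+1}\qquad(m<k\le n).
\end{gather*}
Let $\cgeq_{m,\lambda}$ be represented by $G_n$. Formula \eqref{e:three} is the case $m=n=3$, $\lambda=2$.

\begin{theorem}\label{t:upper}
The relation $\cgeq_{m,\lambda}$ is regular, invariant and fully interacting. It satisfies all the axioms and structural assumptions of Section~3, and it has no Choquet representation. For $m=3$ it has exactly $3\cdot2^{n-3}$ Choquet cones, and triple cancellation fails inside every other comonotonic cone.
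\end{theorem}

Let $\kappa_n$ be the least number of Choquet cones of a regular, invariant, fully interacting relation satisfying the axioms. For $n\ge3$ we obtain
\[
\left\lceil\frac{2^n+n-2}{3}\right\rceil\le\kappa_n\le3\cdot2^{n-3}.
\]
Thus $\kappa_3=3$, $\kappa_4=6$ and $\kappa_5=12$, and the ratio of the bounds is always below $9/8$. With ten criteria, the number of guaranteed cones is between $344$ and $384$, out of $3\,628\,800$. We do not determine $\kappa_n$ exactly for $n\ge6$, and we claim no lower bound without invariance or full interaction.

\subsection{Other value functions do not help}

\begin{theorem}\label{t:fit}
For every $n\ge3$ and $\varepsilon>0$ there are $\lambda>1$ and a finite set of strict preferences of $\cgeq_{n,\lambda}$ with the following property. Every Choquet integral, with any capacity and any non-decreasing value functions, reproduces at most a fraction $1/\lceil n/2\rceil+\varepsilon$ of them.
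\end{theorem}

This is optimal up to a factor of $2$. For any regular relation, $x\succ y$ implies $x_i>y_i$ for some $i$. So one of the $n$ coordinate projections, which are Choquet integrals, reproduces at least $1/n$ of any finite set of strict preferences.

\section{Applications}

\subsection{Multicriteria decision analysis}

Under the hypotheses of Theorem~\ref{t:lower}, an analyst can elicit a unique capacity and confirm it on exponentially many cones. It may still misdescribe the preference elsewhere. In \eqref{e:three} the capacity is $1/7$ on singletons and $3/7$ on pairs. It values $(2,0,1)$ at $4/7$, whereas the true value is $5/7$.

\subsection{State-dependent utility}

Each $G_n$ is a minimum of finitely many expectations. Our examples are thus maxmin preferences in the sense of \citet{GS89}, and adding uncertainty aversion to the axioms does not exclude them.

\subsection{Social choice}

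When criteria are individuals, $i\,S^z j$ is meant to reveal that $i$ is better off than $j$. In \eqref{e:three}, individual~2 is ranked above individual~1 at $(0,1,0)$ and below at $(0,1,4)$. The revealed comparison of two people can therefore depend on a third, even when utilities are fully comparable.

\section*{Appendix}
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{section}{0}

Sections~\ref{s:lin}--\ref{s:uniq} assume the hypotheses of Theorem~\ref{t:lower} and prove it. Sections~\ref{s:ex} and~\ref{s:not} prove Theorem~\ref{t:upper}, and Section~\ref{s:fit} proves Theorem~\ref{t:fit}.

\section{Proof sketch}

\begin{enumerate}
\item Show that $F$ is linear wherever a given ranking is revealed (Section~\ref{s:lin}).
\item Show that neighbouring rankings differ by an exchange of adjacent blocks (Section~\ref{s:wall}).
\item Construct a Choquet cone through every vertex of the unit cube (Section~\ref{s:cones}).
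\item Charge each vertex to a branching among the revealed rankings or to an unrevealed Choquet cone, and count (Section~\ref{s:count}).
\end{enumerate}

\section{Technical lemmas}

\begin{lemma}\label{l:open}
For a regular relation, the set $\{z:i\,S^z j\}$ is open.
\end{lemma}
\begin{proof}
Take a violation $ap\cleq bq$, $ar\cgeq bs$, $cp\cgeq dq$, $cr\prec ds$ in $\SE^z_{ji}$, with criterion $j$ written first. Lower $s$ and raise $c$ slightly, then raise $b$ by a much smaller amount. The points stay in the quadrant and all four relations become strict. The violation now survives small translations.
\end{proof}

\begin{lemma}\label{l:kink}
Suppose that near $z$ the order in a slice is represented by a continuous function which is affine, with positive gradients $u$ and $v$, on the two sides of a line through $z$. Then triple cancellation fails at $z$ if and only if the line is not parallel to an axis and $u,v$ are not proportional.
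\end{lemma}
\begin{proof}
If the line is parallel to an axis, the function is additive. If $u,v$ are proportional, it is an increasing transform of $u\cdot x$. Otherwise take a small rectangle near $z$ with vertex $cr$ strictly on the side of $v$ and vertices $ap,ar,cp$ strictly on the other side. Put $b=a+hu_2$, $d=c+hu_2$, $q=p-hu_1$ and $s=r-hu_1$. For small $h$ the three premises are indifferences. The value of $ds$ exceeds that of $cr$ by $h(v_1u_2-v_2u_1)$, which is positive for one sign of $h$.
\end{proof}

\section{Building linear representations}\label{s:lin}

Let $\Pi$ be the set of revealed rankings and let $O_\pi=\{z:S^z=\pi\}$. These sets are open and are preserved by the maps $x\mapsto\alpha x+\beta\one$.

The set $\{z:i\,E^z j\}$ is closed by Lemma~\ref{l:open}. It has no interior: if it contained both $z$ and $z-\varepsilon(e_i-e_j)$, triple cancellation would hold on a neighbourhood of $z$, contrary to full interaction. Outside these sets $S^z$ is complete and acyclic. So the union of the $O_\pi$ is dense.

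\begin{lemma}\label{l:lin}
For $\pi\in\Pi$ there is a positive vector $p^\pi$, with entries summing to $1$, such that $F(x)=p^\pi\cdot x$ on $O_\pi$.
\end{lemma}
\begin{proof}
By Rademacher's theorem, $F$ is differentiable on a subset $D$ of full measure in $O_\pi$. The maps $x\mapsto\alpha x+\beta\one$ preserve $D$ and the gradient. Fix $i$. Since $F$ is Lipschitz and strictly increasing, $\partial_iF>0$ on a subset of $D$ of positive measure, while $\{x:x_i=F(x)\}$ is null. Choose $x\in D$ with $p_i:=\partial_iF(x)>0$ and $x_i\ne F(x)$.

Let $y\in D$. After translating $y$ along $\one$, we may assume $y\sim x$. Choose $\tau$ such that $x_i-\tau$ and $y_i-\tau$ both have the sign of $x_i-F(x)$. Let $u$ and $v$ be the points
\[
\tau\one+\frac{\gamma-\tau}{x_i-F(x)}\,\bigl(x-F(x)\one\bigr)
\]
for $\gamma=x_i$ and $\gamma=y_i$ respectively. Then $u,v\in D$, $u\sim v$, $u_i=x_i$, $v_i=y_i$, and $\partial_iF=p_i$ at both points.

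For $s>t$ and small $h>0$ we have $u+hse_i\succ v+hte_i$. By \textbf{A4}(a), $x+hse_i\cgeq y+hte_i$, so $sp_i\ge t\,\partial_iF(y)$. Letting $s$ decrease to $t=\pm1$ gives $\partial_iF(y)=p_i$.

The Lipschitz function $F$ thus has an almost everywhere constant gradient $p^\pi$ on $O_\pi$, and is locally affine there. The identity $F(\alpha x+\beta\one)=\alpha F(x)+\beta$ gives the rest.
\end{proof}

Consider the hyperplanes $(p^\pi-p^\sigma)\cdot x=0$, for $p^\pi\ne p^\sigma$, and call the components of their complement \emph{chambers}. By density and continuity, $F(x)$ always equals one of the numbers $p^\pi\cdot x$. On a chamber distinct vectors give distinct values, so $F$ is linear there. By full interaction and connectedness, each chamber lies in a single $O_\pi$.

\begin{lemma}\label{l:first}
Every ranking revealed sufficiently near $e_i$ begins with $i$. Every ranking revealed sufficiently near $-e_i$ ends with $i$.
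\end{lemma}
\begin{proof}
Suppose $j\,S^0 i$. By openness and homogeneity, $j\,S^z i$ for all $z$, and so $j\,R^z i$ for all $z$. Every finite subset of a slice lies in some $\SE^z_{ji}$. Hence triple cancellation holds on whole slices, a contradiction.

Thus $i\,R^0 j$. Since $\SE^{e_i}_{ij}\subseteq\SE^0_{ij}$, also $i\,R^{e_i}j$. In this slice $F$ is homogeneous and piecewise linear, so near $e_i$ it is affine on either side of the $i$th axis. Lemma~\ref{l:kink} and full interaction exclude $i\,E^{e_i}j$. So $i\,S^{e_i}j$ for every $j\ne i$, and Lemma~\ref{l:open} applies. The case of $-e_i$ is symmetric.
\end{proof}

\section{Properties of the boundaries between regions}\label{s:wall}

\begin{lemma}\label{l:wall}
Let two chambers with rankings $\pi\ne\sigma$ share a facet. Then $\varphi=\pm(p^\pi-p^\sigma)$ is a non-zero normal to the facet. Choose the sign so that $\varphi\cdot x>0$ on the chamber of $\pi$, and put $A=\{i:\varphi_i>0\}$, $B=\{i:\varphi_i<0\}$. Then $A$ and $B$ are non-empty and, as words,
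\[
\pi=PABQ,\qquad\sigma=PBAQ.
\]
\end{lemma}
\begin{proof}
Let $z$ be in the relative interior of the facet. If $p^\pi=p^\sigma$, then $F$ is linear near $z$. By full interaction $S^z$ is then a ranking, and Lemma~\ref{l:open} gives $\pi=\sigma$. So $\varphi\ne0$, and it is normal to the facet by continuity of $F$. Its entries sum to zero, so $A$ and $B$ are non-empty.

Let $i\in A$ and $j\in B$. In the $ij$-slice the two gradients are not proportional and the facet is not parallel to an axis. So triple cancellation fails at $z$. Hence $i$ is ranked above $j$ at $z+\varepsilon(e_i-e_j)$ and below $j$ at $z-\varepsilon(e_i-e_j)$. These points lie in the chambers of $\pi$ and $\sigma$ respectively.

For any other pair, triple cancellation does not fail at $z$. Indeed, if one of the two criteria is outside $A\cup B$, then $F$ is additive in the slice near $z$. If both are in $A$ or both in $B$, the facet meets the slice in a segment of negative slope. By Lemma~\ref{l:kink}, failure at $z$ would imply failure at nearby points of this segment, and so in both quadrants at $z$, contrary to \textbf{A3}.

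By full interaction and Lemma~\ref{l:open}, these other pairs are ordered alike in $\pi$ and $\sigma$. Finally, no $k\notin A\cup B$ lies between some $i\in A$ and some $j\in B$ in $\pi$, since $i,k,j$ would then form a cycle in $\sigma$.
\end{proof}

We call $\varphi$ a \emph{wall of} $\pi$, with blocks $A,B$, and write $\varphi(U)=\varphi\cdot\one_U$. There are finitely many walls.

A segment or ray is \emph{generic} if its endpoints lie in chambers and it meets the hyperplanes one at a time. This can be arranged by an arbitrarily small translation. Along a generic segment or ray with direction $c$, a ranking $\pi$ changes only at a wall $\varphi$ of $\pi$ with $\varphi\cdot c<0$.

\section{Constructing Choquet cones}\label{s:cones}

Let $\pi^U$ be the ranking which lists $U$ and then $N\setminus U$, each in the order of $\pi$.

\begin{lemma}\label{l:cone}
If $\one_U\in\overline{O_\pi}$, then the interior of $C_{\pi^U}$ is contained in $O_\pi$.
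\end{lemma}
\begin{proof}
Choose a chamber $K\subseteq O_\pi$ with $\one_U\in\overline K$. Let $c$ be interior to $C_{\pi^U}$ and take a generic ray $x+tc$, $t\ge0$, with $x\in K$. Suppose the ranking changes along it, first at a wall $\varphi$ of $\pi$. Then $\varphi\cdot c<0$ and $\varphi\cdot x>0$. Since $\varphi$ has constant sign on $K$, we get $\varphi(U)\ge0$.

In the order of $\pi$, the positive entries of $\varphi$ precede the negative ones. So every partial sum of a subsequence of entries is at least the smaller of $0$ and the sum of that subsequence. For $U$ this bound is $0$, and for $N\setminus U$ it is $-\varphi(U)$. Hence $\varphi(V)\ge0$ for every top set $V$ of $\pi^U$. This gives $\varphi\cdot c\ge0$, a contradiction.

The ray therefore lies in $\overline{O_\pi}$, and so does $c=\lim(x+tc)/t$. Thus $F$ is linear on $C_{\pi^U}$. By full interaction the interior of this cone lies in a single $O_\sigma$, and necessarily $\sigma=\pi$.
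\end{proof}

Taking $U=\varnothing$ shows that the interior of $C_\pi$ lies in $O_\pi$ for every $\pi\in\Pi$. This proves part~1 of Theorem~\ref{t:lower}. Every $\one_U$ lies in some $\overline{O_\pi}$, and hence in the Choquet cone $C_{\pi^U}$. The indifference $\one_U\sim F(\one_U)\one$ within this cone forces $\nu(U)=F(\one_U)$. This proves part~2.

Let $\Lambda\supseteq\Pi$ be the set of rankings whose cones are Choquet cones. Call a pair $(\pi,U)$ \emph{marked} if $\one_U\in\overline{O_\pi}$ and $U$ is not a top set of $\pi$.

\begin{lemma}\label{l:marked}
There are at most $|\Lambda|-|\Pi|$ marked pairs.
\end{lemma}
\begin{proof}
For a marked pair, the ranking revealed inside $C_{\pi^U}$ is $\pi\ne\pi^U$. So $\pi^U\in\Lambda\setminus\Pi$, and $\pi^U$ determines $\pi$. It also determines $U$, which ends at the only place where two consecutive letters of $\pi^U$ are ordered contrary to $\pi$.
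\end{proof}

\section{Counting Choquet cones}\label{s:count}

\begin{lemma}\label{l:splice}
Let $U$ be a top set of both $\pi,\sigma\in\Pi$. The ranking which lists $U$ as in $\pi$, and then $N\setminus U$ as in $\sigma$, belongs to $\Pi$.
\end{lemma}
\begin{proof}
Take a small cube around $\one_U$ which meets only hyperplanes through $\one_U$. In it choose $x$ interior to $C_\pi$ and $y$ interior to $C_\sigma$, such that the segments from $x$ and from $y$ to $w=(x_U,y_{N\setminus U})$ are generic.

Every wall crossed has $\varphi(U)=0$. If $U$ is a top set of the current ranking, Lemma~\ref{l:wall} then puts $A\cup B$ inside $U$ or outside $U$. So $U$ remains a top set. From $x$ to $w$ only coordinates outside $U$ vary, so the order of $U$ is unchanged. From $y$ to $w$ the order of $N\setminus U$ is unchanged. The ranking at $w$ is the required one.
\end{proof}

Let $\Gamma$ be the directed graph whose vertices are the top sets of revealed rankings, with edges joining consecutive top sets of such a ranking. By Lemma~\ref{l:splice} and induction, its paths from $\varnothing$ to $N$ correspond exactly to the members of $\Pi$.

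Write $d^+$ and $d^-$ for out-degree and in-degree. If $k(W)\ge1$ is the number of paths from $\varnothing$ to $W$, then $|\Pi|=1+\sum_{W\ne N}k(W)(d^+(W)-1)$. With the symmetric identity this gives
\begin{equation}\label{e:deg}
\sum_{W\ne N}(d^+(W)-1)\le|\Pi|-1,\qquad\sum_{W\ne\varnothing}(d^-(W)-1)\le|\Pi|-1.
\end{equation}
By Lemma~\ref{l:first}, $d^+(\varnothing)=d^-(N)=n$.

The next lemma says that along a suitable edge of the cube the ranking changes at most once.

\begin{lemma}\label{l:edge}
Let $\pi=PbcQ\in\Pi$, where $b,c$ are single criteria. Then $\one_{P\cup\{c\}}\in\overline{O_{\pi'}}$, where either $\pi'=\pi$, or
\[
\pi'=P'\,cB'\,A'b\,Q'\qquad\text{with }P=P'A',\ Q=B'Q'.
\]
The words $A'$ and $B'$ may be empty.
\end{lemma}
\begin{proof}
Fix $0<\eta<1$. Take $x$ interior to $C_\pi$ and close to $\one_P$, such that the segment from $x$ to $x+(1-\eta)e_c$ is generic. Every wall crossed has $c\in B$. If such a wall has $A\subseteq P$, then for $0\le s\le1-\eta$
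\[
\varphi\cdot(\one_P+se_c)\ge\varphi(A)+\varphi(B\setminus\{c\})+s\varphi_c=(1-s)|\varphi_c|\ge\eta|\varphi_c|.
\]
So no wall with $A\subseteq P$ is crossed when $x$ is close enough to $\one_P$.

The block $A$ always consists of criteria currently ranked above $c$. This set is initially $P\cup\{b\}$, and at each crossing it loses $A$ and gains nothing. Hence every crossing has $b\in A$, and there is at most one. If there is one, Lemma~\ref{l:wall} gives $A=A'b$ and $B=cB'$. Now let $\eta\to0$ and $x\to\one_P$ along a sequence with the same final ranking.
\end{proof}

\begin{proof}[Proof of part 3 of Theorem~\ref{t:lower}]
We divide the $2^n-2$ non-empty proper subsets $U$ of $N$ into four types. If $U$ is a vertex of $\Gamma$, fix $\pi=PbcQ\in\Pi$ with $U=P\cup\{b\}$. Put $U'=P\cup\{c\}$ and fix $\pi'$ as in Lemma~\ref{l:edge}.
\begin{enumerate}
\item \emph{$U$ is not a vertex of $\Gamma$.} Assign to it any pair $(\sigma,U)$ with $\one_U\in\overline{O_\sigma}$. This pair is marked.
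\item \emph{$\pi'=\pi$.} The pair $(\pi,U')$ is marked. It determines $U$, the top set of $\pi$ of size $|U'|$.
\item \emph{$\pi'\ne\pi$, and $A',B'$ are both non-empty.} The pair $(\pi',U')$ is marked. In $\pi'$, the letter $c$ immediately precedes the first non-member of $U'$, and $b$ immediately follows the last member. So this pair also determines $U$.
\item \emph{$\pi'\ne\pi$, and $A'$ or $B'$ is empty.} If $A'$ is empty, $\Gamma$ contains the edge $P\to U'$. If $B'$ is empty, it contains the edge $U'\to U\cup\{c\}$.
\end{enumerate}
By Lemma~\ref{l:marked}, the first three types account for at most $3(|\Lambda|-|\Pi|)$ sets.

Give each set of type~4 a unit charge. If only the edge $P\to U'$ is in $\Gamma$, place the charge on the \emph{exit} of $P$. If only $U'\to U\cup\{c\}$ is in $\Gamma$, place it on the \emph{entry} of $U\cup\{c\}$. If both are, place one half on each.

The exit of a vertex $W$ of out-degree $d$ is charged only by successors of $W$, so it receives at most $d$. It receives nothing if $d=1$. Suppose $d=2$ and both successors $W\cup\{b\}$ and $W\cup\{c\}$ charge it. Their chosen rankings then continue from $W$ with $bc$ and $cb$ respectively. All four edges of the square are present, so each charge is one half.

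In all cases the exit receives at most $\frac32(d-1)$. The exit of $\varnothing$ receives at most $n=\frac32(n-1)-\frac12(n-3)$. Reversing the edges gives the same bounds for entries. By \eqref{e:deg}, there are at most $3(|\Pi|-1)-(n-3)$ sets of type~4. Altogether,
\[
2^n-2\le3(|\Lambda|-|\Pi|)+3(|\Pi|-1)-(n-3)=3|\Lambda|-n.\qedhere
\]
\end{proof}

\section{Uniqueness}\label{s:uniq}

We prove part~4 of Theorem~\ref{t:lower}. The sets $O_\pi$ do not depend on the coordinates. By Lemma~\ref{l:lin}, both the $x_i$ and the $h_i(x_i)$, suitably weighted, give additive representations on any open box in $O_\pi$. Continuous additive representations on such a box agree up to a common unit and separate origins \citep[Chapter~6]{K71}. So $h_i$ is affine on the $i$th side of the box. Translating the box along $\one$ shows that $h_i$ is affine on $\R$.

Let $v$ satisfy $h_1(v_1)=\dots=h_n(v_n)$. It remains to show that $v$ is constant. Dilations about $v$ and about $0$ preserve $\cgeq$, and hence so do translations along $v$. Therefore $\varphi\cdot v=0$ for every wall.

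Suppose the set $V$ of indices at which $v$ is smallest is not $N$. By Lemma~\ref{l:first}, some $\pi\in\Pi$ begins in $V$. Let $c$ be its first letter outside $V$. Follow a generic ray from $O_\pi$ in the direction $e_c$. By the same lemma, $c$ eventually comes first, so a wall of $\pi$ is crossed. It has $c\in B$ and hence $A\subseteq V$. Then $\varphi\cdot v<0$, a contradiction. \qed

\section{The examples satisfy the axioms}\label{s:ex}

Regularity and invariance of $\cgeq_{m,\lambda}$ are clear. Associate with $\ell_s$ the \emph{rotation} $s,s+1,\dots,s-1$ of the first $m$ criteria. For distinct $i,j\le m$, let $L_{ij}$ be the minimum of the $\ell_s$ whose rotation has $i$ before $j$. Put
\[
t_{ij}=L_{ji}-L_{ij}\quad(i,j\le m),\qquad t_{ik}=-t_{ki}=G_{k-1}-x_k\quad(i<k,\ k>m).
\]

\begin{lemma}\label{l:t}
For $\cgeq_{m,\lambda}$ we have $i\,S^z j$ if and only if $t_{ij}(z)>0$. Triple cancellation fails in the $ij$-slice at every zero of $t_{ij}$.
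\end{lemma}
\begin{proof}
Let $i,j\le m$ and $j\equiv i+d\pmod m$, where $0<d<m$. Number the positions in a rotation from $0$. Then $i$ precedes $j$ exactly when its position is less than $m-d$, or equivalently when the position of $j$ is at least $d$. So every form in $L_{ji}$ gives more weight to $i$, and less to $j$, than every form in $L_{ij}$. Hence $t_{ij}$ is strictly increasing in $x_i$ and strictly decreasing in $x_j$.

In the slice the order is that of $G_m$. Where $t_{ij}\ge0$ we have $G_m=L_{ij}$, an increasing function of $x_i+\lambda^dx_j$. Where $t_{ij}\le0$, it is an increasing function of $x_i+\lambda^{d-m}x_j$.

For $i<k$ and $k>m$, the monotonicity of $t_{ik}$ is clear. The order in the slice is that of $G_k$. It is given by $G_{k-1}+\lambda x_k$ where $t_{ik}\ge0$, and by $\lambda G_{k-1}+x_k$ where $t_{ik}\le0$. In this slice $G_{k-1}$ depends only on $x_i$.

For every pair, then, the order is additive on each side of the zero set of $t_{ij}$, which is a strictly increasing polygonal line. The rate of substitution jumps across it. By Lemma~\ref{l:kink}, triple cancellation fails at all but finitely many of its points, and hence at all of them.

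If $t_{ij}(z)\le0$, then $t_{ij}\le0$ on $\SE^z_{ji}$, so $j\,R^z i$. If $t_{ij}(z)>0$, the ray from $z$ in the direction $e_j-e_i$ meets the zero set in the interior of $\SE^z_{ji}$, so $i\,S^z j$.
\end{proof}

This gives \textbf{A3} and full interaction. It also gives the structural assumptions, since the $t_{ij}$ are continuous and vanish on constant vectors.

Call a ranking \emph{admissible} if it is obtained from a rotation by placing $m+1,\dots,n$ successively at the front or at the back. Every $S^z$ is contained in an admissible ranking: choose a rotation attaining $G_m(z)$, and place each $k$ according to the sign of $x_k-G_{k-1}$ at $z$. This gives \textbf{A3-ACYCL}.

Suppose $S^x$ is contained in an admissible $\pi$ whose rotation starts at $s$. Only this rotation has $s$ before $s-1$, so $t_{s,s-1}(x)\ge0$ gives $G_m(x)=\ell_s(x)$. The branch of each later $G_k$ is also fixed by $\pi$. Hence on every region $G_n$ is a weighted sum with positive weights. This gives \textbf{A9}.

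In \textbf{A4}(c), the first and third premises give $c_i-a_i\ge d_i-b_i$, and the second then gives the conclusion. Clause~(a) is a special case, and clause~(b) is clause~(c) for the other varying criterion. In \textbf{A5}, the first two premises give $c_i-d_i\ge a_i-b_i$. The indifferences give $p_j-q_j=\theta(a_i-b_i)$ and $r_j-s_j=\theta(c_i-d_i)$ with the same $\theta>0$. So $r_j-s_j\ge p_j-q_j$, and the conclusion follows.

\section{The examples are not Choquet integrals}\label{s:not}

Direct calculation gives
\begin{equation}\label{e:rec}
\lambda\ell_{s+1}=\ell_s+(\lambda-1)x_s.
\end{equation}
So the $\ell_s$ are linearly independent. The set $H$ on which $\ell_1=\ell_2$ is smaller than all other $\ell_s$ is therefore a non-empty open part of the hyperplane $x_1=\ell_1(x)$. This equation involves $m\ge3$ coordinates, so any two coordinates vary independently on $H$. Also $t_{12}=0$ on $H$.

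Suppose there were a Choquet representation. Its value functions $f_i$ would be strictly increasing. Each set $\{f_i(x_i)=f_j(x_j)\}$ is then null in the plane. So at almost every $z\in H$ the values $f_i(z_i)$ are distinct and each $f_i$ is continuous at $z_i$. Near such a point the representation is additive, contrary to Lemma~\ref{l:t}.

Now let $m=3$. On the cone of an admissible ranking, its rotation attains $G_3$ by the rearrangement inequality. Each $x_k$, $k>3$, lies on a fixed side of all earlier coordinates, and hence of $G_{k-1}$. So these $3\cdot2^{n-3}$ cones are Choquet cones.

If $\sigma$ is not admissible, one of two things happens.
\begin{itemize}
\item Some $k>3$ lies between two of $1,\dots,k-1$. Let $U$ be the top set ending at $k$. Then $t_{1k}$ is negative at $\one_U$ and positive at $\one_{U\setminus\{k\}}$.
\item The first three criteria are ordered $1,3,2$, up to cyclic symmetry. Then $C_\sigma$ contains points beginning with $(1,0,0)$ and with $(1,0,1)$. At these points $t_{31}=\ell_1-\min(\ell_2,\ell_3)$ has the signs of $1-\lambda$ and $\lambda^2-\lambda$.
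\end{itemize}
In both cases some $t_{ij}$ vanishes in the interior of $C_\sigma$, and triple cancellation fails there. This completes the proof of Theorem~\ref{t:upper}. \qed

\section{Fitting arbitrary value functions}\label{s:fit}

We prove Theorem~\ref{t:fit}. Take integers $L\ge M\ge1$ and put $\lambda=M+2$, $m=n$. Split $N$ into the groups $\{1,2\},\{3,4\},\dots$, ending with $\{n\}$ if $n$ is odd. Let $I$ be the set of last members of the groups, so that $|I|=\lceil n/2\rceil$.

\paragraph{The comparisons.} Choose parameters $z_i\in\{1,\dots,L\}$ for even $i$, and $\tau\in\{L+1,\dots,2L\}$. Put $z_{i-1}=(\lambda+1)\tau-\lambda z_i$ for even $i$, and $z_n=\tau$ if $n$ is odd.

For $i\in I$ the rotation ending at $i$ keeps all groups together, so $\ell_{i+1}(z)=\tau$. For even $i$ we have $z_{i-1}\ge\tau$, so \eqref{e:rec} gives $\ell_i(z)\ge\tau$. Hence $G_n(z)=\tau$. For $i\in I$ put
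\[
y^i=z-e_i+M\sum_{j\in I\setminus\{i\}}e_j.
\]
Since $M(1+\lambda+\dots+\lambda^{n-2})<\lambda^{n-1}$, we have $\ell_{i+1}(y^i)<\tau$, and so $z\succ y^i$. We use these comparisons for all parameter values and all $i\in I$. Below, the parameters are independent and uniformly distributed.

\paragraph{The competing integral is usually additive near $z$.} Fix a capacity and non-decreasing $f_i$. Rank the criteria at $x$ by the values $f_i(x_i)$, breaking ties by index. Consider the box in which $x_i$ ranges over $[z_i-1,z_i+M]$ for $i\in I$, and $x_j=z_j$ otherwise. Call $z$ \emph{mixed} for a pair $i,j$ if both orders of the pair occur in this box. One of the two criteria, say $i$, must then be in $I$.

There is an integer step in the parameters, of $\ell^1$-length at most $3$, which raises $z_i$ by $1$ and lowers $z_j$ by at least $1$. For odd $n$, regard $\tau$ as the parameter $z_n$. If $j\in I$, change these two parameters. Otherwise raise $z_i$ by $1$ and, if $j+1\ne i$, raise $z_{j+1}$ by $2$. Then $z_j$ changes by $-\lambda$, $-2\lambda$ or $1-\lambda$.

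After $M+1$ or more steps from a mixed point, $i$ is above $j$ throughout the box, by monotonicity. So each maximal progression of steps contains at most $M+1$ mixed points. At most a fraction $3/L$ of the parameter vectors begin such a progression. Hence $z$ is mixed for some pair with probability at most $3n^2(M+1)/L$.

If $z$ is not mixed, the integral on its box equals $\sum_iu_i(x_i)$, where $u_i=w_if_i$ and $w$ is one of $n!$ non-negative weight vectors.

\paragraph{An additive function rarely gets two comparisons right.} Fix $w$ and put
\[
a_i=u_i(z_i)-u_i(z_i-1),\qquad b_i=u_i(z_i+M)-u_i(z_i).
\]
If the sum reproduces both $z\succ y^i$ and $z\succ y^j$, then $a_i>b_j$ and $a_j>b_i$. After exchanging $i$ and $j$ if necessary, $a_i\ge a_j>b_i$.

Fix $z_j$, and so $a_j$. Two values $z_i<z_i'$ satisfying these inequalities differ by more than $M$, since otherwise $b_i$ at $z_i$ would be at least $a_i$ at $z_i'$. The event thus has probability at most $1/(M+1)+1/L\le2/M$.

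Now sum over the weight vectors and ordered pairs. Except with probability
\[
\delta=\frac{3n^2(M+1)}{L}+\frac{2n^2\,n!}{M},
\]
at most one of the $|I|$ comparisons at $z$ is reproduced. The overall fraction is at most $1/|I|+\delta$. Choosing $M$ and then $L$ large makes $\delta<\varepsilon$, uniformly in the capacity and the value functions. \qed

\section{The unrestricted clause A4(b) is not necessary}\label{s:nec}

Take the Choquet integral on $\R^3$ with weights $1/7$, $2/7$ and $4/7$ on the highest, middle and lowest coordinates. Each slice is additive on either side of $x_i=x_j$, so by Lemma~\ref{l:kink} the relation $S^z$ is the strict order of the coordinates. We have
\[
(10,5,0)\sim(10,3,1),\qquad(2,5,0)\prec(2,3,1),
\]
and each of these pairs lies in a region. Put $i=1$, $a_1=b_1=10$, $c_1=d_1=2$, $x_{-1}=y_{-1}=w_{-1}=(5,0)$ and $z_{-1}=(3,1)$. The premises of the unrestricted clause hold and its conclusion fails.

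\end{document}
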